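# Optimal Sample Complexity of Average-Reward Offline RL without Transient Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tabular average-reward offline reinforcement learning when the data cover only the stationary distribution of a target policy. The best known single-policy guarantee, due to Zurek, Zamir and Chen, also needs $\widetilde O(T^2)$ samples at every state, transient ones included, where $T$ is the target's hitting radius. We remove this requirement. Given the accuracy $\varepsilon$ and no knowledge of the dynamics, our algorithm finds an $\varepsilon$-optimal policy from an effective dataset size of $\widetilde O(S(H+1)/\varepsilon^2)$, for every $\varepsilon$ below an explicit threshold. Here $S$ is the number of states and $H$ is the target's bias span.

Missing transient data therefore cost only a lower-order term, and we determine this term. With $A$ actions and a Bellman-optimal target, the minimax effective dataset size is $\widetilde\Theta(ST/\varepsilon^2+S\Lambda/\varepsilon)$, where $\Lambda=(1+(A-1)T/L)^L$ and $L=\min\{S-1,T\}$. If a recovery policy is supplied, its recovery time replaces the exponential factor $\Lambda$. The upper bounds follow from one theorem for arbitrary sample sizes, which also contains the earlier guarantee.

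## 1 Introduction

Offline reinforcement learning (RL) aims to compute a good policy from logged transitions. The log of a long-running system mostly records its steady state. For the average-reward criterion, the natural assumption is thus that the data cover the stationary distribution of a good policy. A learned policy, however, will make occasional mistakes and enter states about which the log says nothing. Its long-run reward depends on how quickly it returns.

Existing guarantees handle this in one of two ways. Some assume that every policy mixes quickly or has a small bias span, and pay for that uniform parameter in the leading term. Zurek, Zamir and Chen [ZZC25] instead assume data everywhere. For a deterministic, unichain, gain-optimal policy $\pi^\star$ with stationary distribution $\mu$, bias span $H$ and hitting radius $T$, their main theorem gives suboptimality $\widetilde O(\sqrt{S(H+1)/m})$ provided that

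$$n(s,\pi^\star(s))\ \ge\ m\mu(s)+\widetilde O(T^2)\qquad\text{for all states }s. \tag{1}$$

They also construct, for every $m$, instances on which learning fails without enough transient data, and they ask how the requirement might be circumvented. The number of actions in those instances grows with $m$. This leaves open what stationary coverage allows when the size of the MDP is fixed.

### 1.1 Our contributions

We show that the additive term in (1) can be deleted. Under $n(s,\pi^\star(s))\ge m\mu(s)$ alone, our main theorem gives an $\varepsilon$-optimal policy once

$$m\ \ge\ \widetilde O\Big(\frac{S(H+1)}{\varepsilon^2}+\frac{S\Lambda}{\varepsilon}\Big), \tag{2}$$

where

$$\Lambda=\Big(1+\frac{(A-1)T}{L}\Big)^{L},\qquad L=\min\{S-1,T\}. \tag{3}$$

This form holds for Bellman-optimal targets. For other gain-optimal targets, the span of the optimal bias is added to $\Lambda$. The leading term is the optimal one from [ZZC25], and no parameter is uniform over policies.

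The second term in (2) is a burn-in cost, and it is exponential in the worst case. We prove that it is optimal up to logarithmic factors. It becomes polynomial if the learner is given any policy that returns to the covered region in polynomial time, however poor that policy's reward. Our algorithm takes $\varepsilon$ as an input, and we prove that an algorithm which sees only the data cannot attain (2).

The upper bounds come from a general theorem that allows arbitrary sample sizes and multichain targets. When (1) does hold, it yields the guarantee of [ZZC25] with no burn-in and no tuning.

### 1.2 Related work

The closest work is [ZZC25]. We take from it the data model, the hitting radius, the use of a monotone pessimistic operator that commutes with constant shifts, and the idea of hiding a rare exit in a hard instance. Under stationary coverage, Ozdaglar et al. [OPZZ24] obtain bounds whose leading term involves the uniform mixing time, and Gabbianelli et al. [GNOP23] use a bound on the bias span of all policies. Lee and Ryu [LR25] analyze fitted Q-iteration with function approximation. Li, Kuhn and Sutter [LKS25] study relative-entropy-based robust estimates through large deviations.

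Outside the average-reward setting, pessimism gives sharp single-policy rates [RZM+22, LSC+23]. Our algorithm also draws on three older ideas: treating known and unknown states differently [KS02], penalizing exits from the known region [KRNJ20], and deferring to a baseline policy where data are scarce [LTT19].

With equally many samples from every state-action pair, the span-based complexity is known up to constants [ZC26], and it is attainable up to logarithmic factors without prior knowledge [ZC25]. Those results do not apply when some states have no data.

## 2 Background and problem setup

### 2.1 Background

An MDP has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A\ge2$, a kernel $P$, and rewards $r(s,a)\in[0,1]$. For $V\in\mathbb R^{\mathcal S}$, let $P_{sa}V$ and $\mathbb V_{sa}[V]$ be the mean and variance of $V$ under $P(\cdot\mid s,a)$, and let $\|V\|_{\rm span}=\max V-\min V$. Vector inequalities are elementwise, and scalars are identified with constant vectors.

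Policies are stationary and may be randomized. A policy $\pi$ has a transition matrix $P_\pi$, a reward vector $r_\pi$, a gain $\rho^\pi$ and a bias $h^\pi$, which satisfy $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$ [Put94]. The optimal gain is $\rho^\star$. A policy is $\varepsilon$-optimal if $\rho^\pi\ge\rho^\star-\varepsilon$, and gain-optimal if $\rho^\pi=\rho^\star$. It is unichain if $P_\pi$ has one recurrent class, and then $\mu^\pi$ denotes its stationary distribution.

When $\rho^\star$ is constant, let $H^\star$ be the smallest span of a vector $h$ satisfying

$$r(s,a)+P_{sa}h\le\rho^\star+h(s)\qquad\text{for all }s,a. \tag{4}$$

The bias of a Blackwell-optimal policy is such a vector. We call a gain-optimal policy *Bellman-optimal* if its bias satisfies (4). For such a policy, $H^\star\le\|h^\pi\|_{\rm span}$.

Let $\eta_{\mathcal C}=\inf\{t\ge0:X_t\in\mathcal C\}$ be the time at which the state process $(X_t)$ first hits $\mathcal C$. Define

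$$\tau(\pi,\mathcal C)=\max_s\mathbb E^\pi_s[\eta_{\mathcal C}],\qquad T_{\rm hit}(\pi)=\min_{s}\tau(\pi,\{s\}).$$

The second quantity is the hitting radius of [ZZC25], which is finite exactly for unichain policies. We call a minimizing state a *center* of $\pi$.

### 2.2 Offline RL setting

The rewards are known. For each pair $(s,a)$ we observe $n(s,a)\ge0$ draws from $P(\cdot\mid s,a)$. The counts are fixed and all draws are independent. Let $n_{\rm tot}\ge1$ be the total count and $\widehat P$ the empirical kernel. For a failure probability $\delta\in(0,1)$, put

$$\alpha=\log\frac{2SA(n_{\rm tot}+1)^4}{\delta},\qquad \beta(s,a)=\frac{\alpha}{\max\{n(s,a),\alpha\}}.$$

The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $S,A,n_{\rm tot},1/\delta$ and the displayed bound.

A deterministic unichain policy $\pi$ has *stationary coverage of size $m$* if

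$$\max\{n(s,\pi(s)),\alpha\}\ \ge\ m\mu^\pi(s)\qquad\text{for all }s. \tag{5}$$

No data are needed at transient states, or at any state with $\mu^\pi(s)\le\alpha/m$. Our hard instances satisfy the stronger condition $n(s,\pi(s))\ge m\mu^\pi(s)$.

## 3 Main results

### 3.1 Algorithm

The algorithm finds the set of states from which the data certify a reward rate $g$, when each exit from the set is charged a penalty $J>0$. It acts greedily on this set and follows a *fallback policy* $\pi_0$ elsewhere. The default fallback is the policy $\pi_{\rm unif}$ that picks actions uniformly at random.

Our pessimistic estimate of $P_{sa}V$ is

$$\Phi_{sa}(V)=\sup_{z<\min V}\Big\{z+e^{-\alpha/n(s,a)}\prod_{s'}\big(V(s')-z\big)^{\widehat P(s'\mid s,a)}\Big\}, \tag{6}$$

with $\Phi_{sa}(V)=\min V$ if $n(s,a)=0$. This is the dual form of an empirical-likelihood confidence bound [HT10]. It is a one-dimensional concave maximization, which we treat as solved exactly.

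Let $\mathcal G$ be the set of multiples of $1/n_{\rm tot}$ in $[0,n_{\rm tot}]$. A *level* is an element of $\mathcal G\cap[0,1]$. A vector is *admissible* if its entries lie in $\mathcal G\cup\{-J\}$. An admissible $V$ is a *$g$-certificate* if

$$g+V(s)\le\max_a\{r(s,a)+\Phi_{sa}(V)\}\qquad\text{whenever }V(s)\ge0. \tag{7}$$

**Lemma 3.1.**

1. If $V\le V'$, then $\Phi_{sa}(V)\le\Phi_{sa}(V')$.
2. $\Phi_{sa}(V+c)=\Phi_{sa}(V)+c$ for $c\in\mathbb R$, and $\Phi_{sa}(V)\ge\min V$.
3. Each level $g$ has a greatest $g$-certificate $V_g$, computable with polynomially many evaluations of (6). Moreover, $V_0\ge0$.

Let $\mathcal K_g=\{s:V_g(s)\ge0\}$. Let $\pi_g$ be the policy that plays a maximizer of $r(s,a)+\Phi_{sa}(V_g)$ on $\mathcal K_g$ and follows the fallback elsewhere.

> **Algorithm 1: Pessimism with an exit penalty**
>
> **Input:** data, rewards, $\varepsilon\in(0,1]$, $\delta$, penalty $J$, fallback $\pi_0$.
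>
> 1. Compute $V_g$ for every level $g$.
> 2. Let $g_{\max}$ be the largest level with $\mathcal K_g\ne\emptyset$.
> 3. Let $\hat g$ be the largest level not exceeding $\max\{0,\ g_{\max}-\varepsilon/2\}$.
> 4. Return $\hat\pi=\pi_{\hat g}$.

The best-looking region may be very hard to reach. Step 3 lowers the level so that the certified set also contains the target's center.

### 3.2 Main theorem

**Theorem 3.2.** Let $\pi^\star$ be a deterministic, unichain, gain-optimal policy with center $s^\star$ and stationary coverage of size $m$. Let $H=\|h^{\pi^\star}\|_{\rm span}$ and $T\ge T_{\rm hit}(\pi^\star)$, and define $L,\Lambda$ by (3). Run Algorithm 1 with $J>H^\star$ and either

- $\pi_0=\pi_{\rm unif}$ and $J\ge2\Lambda$, or
- any fallback $\pi_0$ and $J\ge\max\{2T,\ \tau(\pi_0,\{s^\star\})\}$.

If

$$m\ \ge\ 2^{18}S\alpha\Big(\frac{H+1}{\varepsilon^2}+\frac{LJ}{\varepsilon}\Big), \tag{8}$$

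then $\rho^{\hat\pi}\ge\rho^\star-\varepsilon$ with probability at least $1-\delta$.

Since $1\le L\le T$, we have $\Lambda\ge 2^L$, and Bernoulli's inequality gives $\Lambda\ge T+1$. In particular the factor $L\le\log_2\Lambda$ is logarithmic. For a Bellman-optimal target, $H^\star\le H\le T$ by Lemma B.4, so the choice $J=2\Lambda$ gives (2).

The penalty can also be chosen from $\varepsilon$ alone.

**Corollary 3.3.** Let $\pi^\star,H,T,\Lambda$ be as in Theorem 3.2. Run Algorithm 1 with $\pi_0=\pi_{\rm unif}$ and $J=1/(S\varepsilon)$, and suppose that $\varepsilon<1/(S\max\{2\Lambda,H^\star\})$.

1. If $m\ge2^{19}S\alpha(H+1)/\varepsilon^2$, then $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.
2. Suppose instead that the $n_{\rm tot}$ pairs are drawn independently from a distribution $d_b$ with $\mu^{\pi^\star}(s)\le C^\star d_b(s,\pi^\star(s))$ for all $s$. If $n_{\rm tot}\ge2^{22}SC^\star\alpha(H+1)/\varepsilon^2$, then $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-2\delta$.

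So ordinary single-policy concentrability gives the rate $\widetilde O(SC^\star(H+1)/\varepsilon^2)$ for all small $\varepsilon$, without knowledge of $C^\star$, $H$ or $T$. For comparison, the tabular bound of [OPZZ24] is $\widetilde O(S(C^\star)^2\tau_{\rm unif}^2/\varepsilon^2)$, where $\tau_{\rm unif}$ bounds the mixing time of every policy. Under uniform assumptions of this kind our burn-in is polynomial (Remark B.8).

We derive Theorem 3.2 from a statement about arbitrary sample sizes. For a deterministic policy $\pi$ and a real $N\ge1$, let $\beta_\pi(s)=\beta(s,\pi(s))$ and

$$w^\pi_N=\sum_{t\ge0}\Big(\frac N{N+1}\Big)^tP_\pi^t\beta_\pi,\qquad \mathcal C^\pi_N=\Big\{s:w_N^\pi(s)\le\frac1{288}\Big\}. \tag{9}$$

The *covered set* $\mathcal C_N^\pi$ consists of the states from which $\pi$ accumulates little uncertainty over about $N$ steps.

**Theorem 3.4.** Let $\pi$ be any deterministic policy and $H=\|h^\pi\|_{\rm span}$. Suppose that $\mathcal C=\mathcal C^\pi_N$ is nonempty. Put $D=\min\{|\mathcal S\setminus\mathcal C|,\ \tau(\pi,\mathcal C)\}$, and suppose that $\varepsilon\in(0,1]$ satisfies

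$$N\ge192\max\Big\{\frac{H+1}{\varepsilon^2},\ \frac{D(J+2H)}{\varepsilon}\Big\}. \tag{10}$$

Then the following hold with probability at least $1-\delta$.

1. If $\rho^\pi=\rho^\star$ is constant, $J>H^\star$ and $J\ge\tau(\pi_0,\mathcal C)$, then $\rho^{\hat\pi}\ge\rho^\star-\varepsilon$.
2. Let $\bar g$ be the largest level with $\mathcal K_{\bar g}=\mathcal S$. If $\mathcal C=\mathcal S$, so that $D=0$, then $\rho^{\pi_{\bar g}}\ge\min_s\rho^\pi(s)-\varepsilon$.

The policy $\pi_{\bar g}$ involves only certificates with no entry $-J$, so it does not depend on $J$, $\varepsilon$ or $\pi_0$. Under (1), every state is covered with $N$ of order $m/(S\alpha)$. Part 2 therefore contains the main theorem of [ZZC25], up to constants (Appendix B.6).

### 3.3 Lower bounds

In this subsection an algorithm is any map, possibly randomized, from datasets to stationary policies. It may know the whole family of instances. We first show that the burn-in in (2) is necessary.

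**Theorem 3.5.** Let $S,A,T\ge2$ and $m\ge2S$ be integers, and define $L,\Lambda$ by (3). There is a finite family of communicating MDPs with $S$ states, $A$ actions, and common rewards and sample sizes, with the following properties.

1. Each member has a deterministic Bellman-optimal policy with hitting radius at most $T$ and stationary coverage of size $m$.
2. For every algorithm there is a member on which, with probability at least $1/28$,
$$\rho^\star-\rho^{\hat\pi}(s)\ \ge\ \frac{(S-L)\Lambda}{(S-L)\Lambda+128m}\qquad\text{for every initial state }s.$$

For $\varepsilon\le1/2$ and $\delta<1/28$, this forces $m\ge(S-L)\Lambda/(256\varepsilon)$. Moreover $S-L\ge S/(L+1)\ge S/(1+\log_2\Lambda)$.

For the leading term we use [ZZC25, Theorem 3.4] with $k=0$. For $S,T$ above absolute constants and $m\ge ST$, it gives instances with hitting radius at most $T$ and stationary coverage of size $m$ on which every algorithm has error $\Omega(\sqrt{ST/m})$ with probability at least $1/64$. The target there is the unique gain-optimal policy, hence Bellman-optimal, and only two actions per state enter the proof. Consequently, for $S,T$ above and $\varepsilon,\delta$ below absolute constants, the minimax effective dataset size for Bellman-optimal targets with hitting radius at most $T$ is

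$$\widetilde\Theta\Big(\frac{ST}{\varepsilon^2}+\frac{S\Lambda}{\varepsilon}\Big). \tag{11}$$

This also explains the impossibility result [ZZC25, Theorem 3.3]. Its instances have $S=2$ and $A\gtrsim m/T$, so $\Lambda=1+(A-1)T\gtrsim m$. They never leave the burn-in regime.

Our second lower bound concerns the remaining qualifications in Theorem 3.2.

**Theorem 3.6.** Let $A\ge3$ and $m'\ge m\ge1$ be integers. There are finitely many two-state weakly communicating MDPs $P_0$ and $(P_\theta)$, with $A$ actions, common rewards and sample sizes, and $n_{\rm tot}=2m+m'$, with the following properties.

1. Each $P_\theta$ has a Bellman-optimal policy with hitting radius $1$ and stationary coverage of size $m$.
2. $P_0$ has a gain-optimal policy with hitting radius $1$ and a Bellman-optimal policy with hitting radius $4m$. Both have stationary coverage of size $m'$.
3. For every algorithm and every $\lambda\in(0,1]$, either its error on $P_0$ is at least $\lambda/2$ with probability at least $1/4$, or its error on some $P_\theta$ is at least $\big(2+\frac{32m\lambda}{A-1}\big)^{-1}$ with probability at least $1/16$.

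*The condition $J>H^\star$ cannot be dropped.* Take $m'=m=(A-1)^3$ and $\lambda=1/(A-1)$. Some instance forces error at least $1/(34A)$. Without the condition, Theorem 3.2 with $T=1$ and $J=2A$ would give error $\widetilde O(A^{-3/2})$ on all of them.

*Some input beyond the data is needed.* Take $A=3$, $m'=m^4$ and $\lambda=1/m$. A single algorithm attaining (11) for all $T$ and $\varepsilon$ would have error $\widetilde O(m^{-3/2})$ on $P_0$ and $\widetilde O(m^{-1/2})$ on each $P_\theta$. The theorem forces error $1/(2m)$ on the former or $1/18$ on one of the latter.

## 4 Proof sketches

### 4.1 Main theorem

A certificate has no entries strictly between $-J$ and $0$. Each return to $\mathcal K_g$ therefore raises $V_g$ by at least $J$, which pays for an excursion of expected length at most $J$. Hence $\pi_g$ has gain at least $g$ whenever the fallback returns that quickly. The data cannot verify this return time. We instead bound it in advance: uniform play reaches the target's center within $2\Lambda$ steps on average.

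The main task is to show that the center lies in $\mathcal K_g$ for $g$ close to $\rho^\star$. Since $V_g$ is the greatest certificate, it suffices to exhibit one. We construct it from the deterministic vector

$$U=h+\frac{h^2}{2B}+B(y+y^2).$$

Here $h$ is the target's bias, and $y$ is a function derived from $w_N^\pi$ that vanishes on poorly covered states. The upward drift of $y$ pays for the sample-size penalty. The two squares generate variance terms that cancel the variance penalty, in a pointwise version of the total-variance argument of [AMK13].

To obtain the jump of size $J$, the positive values of $y$ must be bounded away from zero. Simple truncation would destroy the drift. We restore it with the target's hitting time, or else truncate at a gap in the values. This costs only the factor $L$.

### 4.2 Burn-in lower bound

Each recurrent state has two actions that look alike, one of which occasionally leaks into a region with no data. That region is a combination lock [KS93] of $L$ states, in which the correct action advances with probability $L/T$. Uniform play opens the lock with probability exactly $1/\Lambda$ per attempt. By comparing two combinations that differ in every position, we show that no stationary policy does much better with high probability.

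## 5 Conclusion

Stationary coverage suffices for the optimal single-policy rate in average-reward offline RL. The price of having no transient data is the lower-order term $\widetilde\Theta(S\Lambda/\varepsilon)$, together with the need for an input beyond the data. Our burn-in lower bound uses instances with $H=T$ and no samples at transient states. It remains open to determine the exact burn-in when $H\ll T$, or when each transient state has a few samples.

## A Additional notation and guide to appendices

Products and powers of vectors are elementwise. For a deterministic policy $\pi$, write $\mathbb V_\pi[f](s)=\mathbb V_{s\pi(s)}[f]$ and $\Phi_\pi(f)(s)=\Phi_{s\pi(s)}(f)$. Since $(P_\pi f-f)^2\ge0$,

$$P_\pi(f^2)-f^2\ \ge\ \mathbb V_\pi[f]+2f\,(P_\pi f-f). \tag{12}$$

Appendix B proves the upper bounds. Appendices C and D prove Theorems 3.5 and 3.6.

## B Proof of main theorem

### B.1 Well-definedness

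*Proof of Lemma 3.1.* Parts 1 and 2 are clear when $n(s,a)=0$. Otherwise, increasing $V$ enlarges the range of $z$ in (6) and increases the objective. Shifting $V$ and $z$ together gives the shift identity. The objective is at least $z$, so $\Phi_{sa}(V)\ge\min V$.

There are finitely many admissible vectors, and the constant $-J$ is a $g$-certificate. By monotonicity, the pointwise maximum of two $g$-certificates is another. So a greatest one exists. The constant $n_{\rm tot}$ is a $0$-certificate by part 2.

To compute $V_g$, start from $V=n_{\rm tot}$ and repeatedly lower a coordinate that violates (7) to the next admissible value. If $V\ge V_g$ and $V(s)=V_g(s)$, then $s$ is not a violator, by monotonicity. Hence $V\ge V_g$ throughout. The process stops at a certificate, necessarily $V_g$, after at most $S(n_{\rm tot}^2+1)$ steps. ∎

### B.2 Concentration

The first part of the next lemma is a known consequence of the universal portfolio bound [CO96, AKJ21].

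**Lemma B.1.** Fix $(s,a)$ and a deterministic vector $V$.

1. $\mathbb P\big(\Phi_{sa}(V)>P_{sa}V\big)\le(n(s,a)+1)e^{-\alpha}$.
2. Fix $x>0$ with $x\ge2\|V\|_{\rm span}$. With probability at least $1-e^{-\alpha}$,
$$\Phi_{sa}(V)\ge P_{sa}V-2x\beta(s,a)-\frac{2\,\mathbb V_{sa}[V]}{x}.$$

*Proof.* Write $k=n(s,a)$, $v=P_{sa}V$ and $\sigma^2=\mathbb V_{sa}[V]$, and let $Z_1,\dots,Z_k$ be the samples.

For part 1, assume $k\ge1$ and shift so that $\min V=0$. If $v=0$, then all $V(Z_i)=0$ almost surely and $\Phi_{sa}(V)=0$. Otherwise let $Y_i=V(Z_i)/v$. If $\Phi_{sa}(V)>v$, then for some $z<0$, with $t=v/(v-z)\in(0,1)$,

$$e^\alpha<\prod_{i=1}^k\frac{V(Z_i)-z}{v-z}=\prod_{i=1}^k(1-t+tY_i)\le\sum_{I\subseteq\{1,\dots,k\}}\binom k{|I|}^{-1}\prod_{i\in I}Y_i.$$

The last step expands the product and uses $\binom kjt^j(1-t)^{k-j}\le1$. The right side has mean $k+1$, so Markov's inequality applies.

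For part 2, if $k\le\alpha$ then $\beta(s,a)=1$ and the claim follows from $\Phi_{sa}(V)\ge\min V$. Otherwise let $\xi_i=(V(Z_i)-v)/x\in[-\frac12,\frac12]$. Since $(1+\xi_i)^{-1}\le1-\xi_i+2\xi_i^2$,

$$\mathbb E\prod_i(1+\xi_i)^{-1}\le e^{2k\sigma^2/x^2}.$$

By Markov's inequality, $\prod_i(1+\xi_i)^{1/k}\ge e^{-\alpha/k-2\sigma^2/x^2}$ with probability at least $1-e^{-\alpha}$. Taking $z=v-x<\min V$ in (6) then gives

$$\Phi_{sa}(V)\ge v-x+xe^{-2\alpha/k-2\sigma^2/x^2}\ge v-\frac{2x\alpha}k-\frac{2\sigma^2}x.\qquad∎$$

We handle the dependence of $V_g$ on the data by a leave-one-out argument in the style of [AKY20].

**Lemma B.2.** With probability at least $1-\delta/2$, we have $\Phi_{sa}(V_g)\le P_{sa}V_g$ for all levels $g$, all $s\in\mathcal K_g$ and all $a$.

*Proof.* Fix $g$, $s$ and $u\in\mathcal G$. Consider the admissible vectors with $V(s)=u$ that satisfy (7) at all states other than $s$. This set contains the vector equal to $-J$ away from $s$, and it is closed under maxima. Its greatest element $V^{g,s,u}$ does not depend on the samples drawn at $s$.

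Apply Lemma B.1(1) conditionally on the other samples, and take a union bound over $(g,s,u,a)$. We get $\Phi_{sa}(V^{g,s,u})\le P_{sa}V^{g,s,u}$ in all cases, except with probability at most

$$SA(n_{\rm tot}+1)^2(n_{\rm tot}^2+1)e^{-\alpha}\le\delta/2.$$

Now let $s\in\mathcal K_g$ and $u=V_g(s)$. Then $V^{g,s,u}\ge V_g$, with equality at $s$. By monotonicity, $V^{g,s,u}$ satisfies (7) at $s$ as well. It is thus a $g$-certificate, and so it equals $V_g$. ∎

### B.3 Pessimism

**Lemma B.3.** On the event of Lemma B.2, the following hold for every level $g$ with $\mathcal K_g\neq\emptyset$.

1. If $\tau(\pi_0,\mathcal K_g)\le J$, then $\rho^{\pi_g}\ge g$.
2. If a scalar $\rho$ and a vector $h$ satisfy $\|h\|_{\rm span}<J$ and $r_{\pi_g}+P_{\pi_g}h\le\rho+h$, then $g\le\rho$.

*Proof.* By (7) and Lemma B.2,

$$g+V_g\le r_{\pi_g}+P_{\pi_g}V_g\qquad\text{on }\mathcal K_g. \tag{13}$$

For part 1, let $\kappa(s)$ be the expected time for the fallback to hit $\mathcal K_g$ from $s$. Define $W=V_g$ on $\mathcal K_g$ and $W=-\kappa$ elsewhere. Then $W\ge V_g$ and $W\ge-\kappa$ everywhere. On $\mathcal K_g$, (13) gives $r_{\pi_g}+P_{\pi_g}W\ge g+W$. Elsewhere $\pi_g$ follows the fallback, so

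$$r_{\pi_g}+P_{\pi_g}W\ge-P_{\pi_g}\kappa=1-\kappa\ge g+W.$$

Summing along a trajectory and dividing by its length gives $\rho^{\pi_g}\ge g$.

For part 2, let $s$ maximize $V_g-h$. Since $\mathcal K_g\ne\emptyset$ and $\|h\|_{\rm span}<J$, we have $s\in\mathcal K_g$. By (13) and maximality,

$$g\le(r_{\pi_g}+P_{\pi_g}V_g-V_g)(s)\le(r_{\pi_g}+P_{\pi_g}h-h)(s)\le\rho.\qquad∎$$

### B.4 Policy hitting radius lemmas

In this subsection $\pi$ is deterministic and unichain, with stationary distribution $\mu$, center $s^\star$ and $T_{\rm hit}(\pi)\le T$. Write $\eta=\eta_{\{s^\star\}}$.

**Lemma B.4.** We have $\|h^\pi\|_{\rm span}\le T$. If $\pi$ has stationary coverage of size $m$, then

$$w_N^\pi(s^\star)\le(N+1+T)\frac{S\alpha}m,\qquad w_N^\pi\le(N+1)\frac{S\alpha}m+T\max_s\beta_\pi(s).$$

*Proof.* Let $f\ge0$. The Poisson equation $f+P_\pi\psi=\mu f+\psi$ has a solution, unique up to a constant. Normalize it by $\psi(s^\star)=T\mu f$. Optional stopping gives

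$$\psi(s)=\mathbb E_s^\pi\sum_{t<\eta}f(X_t)+(T-\mathbb E_s^\pi\eta)\,\mu f\ \in\ [0,\ T\max f].$$

Taking $f=r_\pi$ proves the first claim.

Now take $f=\beta_\pi$ and $\gamma=N/(N+1)$. Since $\psi\ge0$, we have $\beta_\pi\le\mu\beta_\pi+(I-\gamma P_\pi)\psi$. Multiplying by the nonnegative matrix $(I-\gamma P_\pi)^{-1}$ gives $w_N^\pi\le(N+1)\mu\beta_\pi+\psi$. Finally, (5) gives $\mu(s)\beta_\pi(s)\le\alpha/m$ for each $s$, so $\mu\beta_\pi\le S\alpha/m$. ∎

**Lemma B.5.** $\tau(\pi_{\rm unif},\{s^\star\})\le2\Lambda$.

*Proof.* Let $u(s)=\mathbb E_s^\pi[A^{-\eta}]>0$. We first show that $u\ge1/\Lambda$. This can be deduced from the extremality of the Erlang law among phase-type laws [OCi91], but we give a direct proof.

If $L=T$, then $\Lambda=A^T$ and Jensen's inequality suffices. Otherwise $L=S-1$. Let $1=u_0>u_1>\dots>u_k$ be the distinct values of $u$, so that $k\le L$. Only $s^\star$ has the value $1$. Let $\phi$ be a continuous function on $[u_k,1]$ with slope $1/u_i$ on $[u_i,u_{i-1}]$. It is concave, and $1/u_i$ is a supergradient at $u_i$. For $s\ne s^\star$ we have $(P_\pi u)(s)=Au(s)$, and therefore

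$$\big(P_\pi\phi(u)\big)(s)-\phi(u(s))\le\frac{(P_\pi u)(s)-u(s)}{u(s)}=A-1.$$

Start at a state where $u=u_k$ and sum until time $\eta$. This gives

$$\sum_{i=1}^k\Big(\frac{u_{i-1}}{u_i}-1\Big)=\phi(1)-\phi(u_k)\le(A-1)T.$$

Apply the AM–GM inequality to the $k$ ratios $u_{i-1}/u_i$, padded with $L-k$ ones. Their product $1/u_k$ is at most $\Lambda$.

Now split a trajectory of $\pi_{\rm unif}$ into attempts. An attempt ends on reaching $s^\star$ or after the first action that differs from $\pi$. Given the past, an attempt has expected length at most $A/(A-1)\le2$, and it reaches $s^\star$ with probability at least $\min u\ge1/\Lambda$. The expected hitting time is thus at most $2\sum_{j\ge0}(1-1/\Lambda)^j=2\Lambda$. ∎

### B.5 Error analysis

In this subsection $\pi,H,N,\mathcal C,D$ are as in Theorem 3.4, and (10) holds. Every entry of $\beta_\pi$ is at least $1/n_{\rm tot}$, so $w_N^\pi\ge(N+1)/n_{\rm tot}$. As $\mathcal C\neq\emptyset$, it follows that

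$$n_{\rm tot}\ge N. \tag{14}$$

**Lemma B.6.** There is a deterministic $y:\mathcal S\to[0,1]$, positive on $\mathcal C$, such that

$$P_\pi y-y\ge72\beta_\pi-\frac1N\qquad\text{wherever }y>0. \tag{15}$$

If $\mathcal C\ne\mathcal S$, every positive value of $y$ is at least $1/(8D)$.

*Proof.* Write $w=w^\pi_N$ and $y_0=1-144w\le1$, so that $\mathcal C=\{y_0\ge1/2\}$. By (9), $P_\pi w=(1+1/N)(w-\beta_\pi)$. Hence

$$P_\pi y_0-y_0\ge144\beta_\pi-\frac{1-y_0}N. \tag{16}$$

If $\mathcal C=\mathcal S$, take $y=y_0$. Otherwise $D\ge1$, and there are two cases.

*Case 1: $D=|\mathcal S\setminus\mathcal C|$.* Let $d=1/(2D+2)\ge1/(4D)$. The $D+1$ intervals $(jd,(j+1)d)$, for $0\le j\le D$, are disjoint and lie below $1/2$. One of them contains no value of $y_0$. For that $j$, let $y=\max\{y_0-jd,0\}$. It is positive on $\mathcal C$, and its positive values are at least $d$. Where $y>0$, we have $y_0>0$ and $P_\pi y-y\ge P_\pi y_0-y_0$. So (16) gives (15).

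*Case 2: $D=\tau(\pi,\mathcal C)$.* Let $d=1/(8D)$ and

$$y_1(s)=\frac12-\frac{\mathbb E_s^\pi\eta_{\mathcal C}}{4D}\in\Big[\frac14,\frac12\Big].$$

Then $P_\pi y_1=y_1+2d$ outside $\mathcal C$. Define

$$z=\max\Big\{y_0,\ \frac{y_0+y_1}2\Big\},\qquad y=z\,\mathbf 1\{z\ge d\}.$$

The function $y$ is positive on $\mathcal C$ and takes values in $\{0\}\cup[d,1]$. It satisfies $y\ge z-d$ everywhere. It also satisfies $y\ge y_0$ everywhere, because $z<d$ forces $y_0<2d-y_1\le0$.

Consider a state with $y>0$. If $y_0\ge y_1$ there, then $y=y_0>0$ and $P_\pi y\ge P_\pi y_0$, so (16) gives (15). Otherwise the state lies outside $\mathcal C$ and $y=(y_0+y_1)/2$, which implies $y_0>-1/2$. At this state,

$$P_\pi y\ge\frac{P_\pi y_0+P_\pi y_1}2-d\ge y+72\beta_\pi-\frac3{4N}.\qquad∎$$

**Lemma B.7.** Let $\rho=\min_s\rho^\pi(s)$. With probability at least $1-\delta/2$, we have $\mathcal C\subseteq\mathcal K_g$ for every level $g\le\rho-\varepsilon/4$.

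*Proof.* Let $B=\varepsilon N/24$. By (10) and (14),

$$B\ge\frac{8(H+1)}\varepsilon,\qquad B\ge8D(J+2H),\qquad 3B\le n_{\rm tot}. \tag{17}$$

Let $h=h^\pi-\min h^\pi$. Then $0\le h\le H$ and $P_\pi h-h\ge\rho-r_\pi\ge-1$. With $y$ from Lemma B.6, define the deterministic vectors

$$F=h+\frac{h^2}{2B},\qquad G=B(y+y^2),\qquad U=F+G.$$

We have $0\le F\le2H$ and $0\le U\le3B$.

The vector $F$ is a $2$-Lipschitz function of $h$, and $G$ is a $3B$-Lipschitz function of $y$. Hence

$$\mathbb V_\pi[U]\le2\mathbb V_\pi[F]+2\mathbb V_\pi[G]\le8\mathbb V_\pi[h]+18B^2\mathbb V_\pi[y].$$

Apply Lemma B.1(2) to $U$ with $x=36B$ at each pair $(s,\pi(s))$. With probability at least $1-Se^{-\alpha}\ge1-\delta/2$,

$$\Phi_\pi(U)\ge P_\pi U-72B\beta_\pi-\frac{\mathbb V_\pi[h]}{2B}-B\,\mathbb V_\pi[y]. \tag{18}$$

By (12) and (15), wherever $y>0$,

$$P_\pi F-F\ge\rho-r_\pi+\frac{\mathbb V_\pi[h]}{2B}-\frac HB,$$

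$$P_\pi G-G\ge B\,\mathbb V_\pi[y]+B(1+2y)(P_\pi y-y)\ge B\,\mathbb V_\pi[y]+72B\beta_\pi-\frac{3B}N.$$

Substituting these into (18) cancels the variance terms and the $\beta_\pi$ term:

$$r_\pi+\Phi_\pi(U)-U\ge\rho-\frac HB-\frac{3B}N\qquad\text{wherever }y>0. \tag{19}$$

It remains to turn $U$ into an admissible vector. Let $c=\min\{U(s):y(s)>0\}$. Where $y>0$, let $V$ be $U-c$ rounded down to $\mathcal G$, which is possible since $0\le U-c\le n_{\rm tot}$. Elsewhere let $V=-J$.

If $y(s)=0$ for some $s$, then $\mathcal C\ne\mathcal S$, so $c\ge B/(8D)\ge J+2H$ by (17). Since $U(s)=F(s)\le2H$, we get $U(s)-c\le-J$. Therefore $V\ge U-c-1/n_{\rm tot}$ everywhere, and $V\le U-c$ wherever $y>0$. By Lemma 3.1, (19) and (17), wherever $y>0$,

$$r_\pi+\Phi_\pi(V)-V\ \ge\ \rho-\frac HB-\frac{3B}N-\frac1{n_{\rm tot}}\ \ge\ \rho-\frac{H+1}B-\frac\varepsilon8\ \ge\ \rho-\frac\varepsilon4.$$

So $V$ is a $g$-certificate for every level $g\le\rho-\varepsilon/4$, and $V_g\ge V\ge0$ on $\mathcal C$. ∎

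### B.6 Completing the proof

*Proof of Theorem 3.4.* Work on the events of Lemmas B.2 and B.7. Recall that $\mathcal K_0=\mathcal S$, and that $1/n_{\rm tot}\le\varepsilon/192$ by (10) and (14).

For part 1, Lemma B.7 gives $g_{\max}\ge\rho^\star-\varepsilon/4-1/n_{\rm tot}$. Lemma B.3(2), applied to a solution of (4) with span $H^\star$, gives $g_{\max}\le\rho^\star$. Hence either $\hat g=0$ or $\hat g\le\rho^\star-\varepsilon/2$. In both cases $\mathcal C\subseteq\mathcal K_{\hat g}$, so $\tau(\pi_0,\mathcal K_{\hat g})\le J$. By Lemma B.3(1),

$$\rho^{\hat\pi}\ge\hat g\ge\rho^\star-\frac{3\varepsilon}4-\frac2{n_{\rm tot}}\ge\rho^\star-\varepsilon.$$

For part 2, Lemma B.7 gives $\bar g\ge\min_s\rho^\pi(s)-\varepsilon/4-1/n_{\rm tot}$. Lemma B.3(1) applies because $\tau(\pi_0,\mathcal S)=0$. ∎

*Proof of Theorem 3.2.* By Lemma B.5 and $\Lambda\ge T$, the first choice of $(\pi_0,J)$ is a special case of the second. Let

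$$N=192\max\Big\{\frac{H+1}{\varepsilon^2},\ \frac{2LJ}\varepsilon\Big\}.$$

Then $N\ge T+1$, and (8) gives $m\ge576NS\alpha$. By Lemma B.4, $w_N^{\pi^\star}(s^\star)\le2NS\alpha/m\le1/288$. So $s^\star$ belongs to $\mathcal C=\mathcal C_N^{\pi^\star}$.

It follows that $D\le L$ and $\tau(\pi_0,\mathcal C)\le J$. Also $2H\le2T\le J$, so (10) holds. Theorem 3.4(1) finishes the proof. ∎

*Proof of Corollary 3.3.* The assumption on $\varepsilon$ gives $J>\max\{2\Lambda,H^\star\}$, and $LJ/\varepsilon\le1/\varepsilon^2$. So part 1 follows from Theorem 3.2.

For part 2, let $\bar n_s=n_{\rm tot}d_b(s,\pi^\star(s))$. If $\bar n_s\ge8\alpha$, the Chernoff bound gives $n(s,\pi^\star(s))\ge\bar n_s/2$ except with probability $e^{-\alpha}$. Otherwise $\alpha>\bar n_s/8$. Thus (5) holds with $m=n_{\rm tot}/(8C^\star)$, with probability at least $1-\delta$. Apply part 1 conditionally on the counts. ∎

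*Recovering the main theorem of [ZZC25].* Suppose that (5) holds and that $n(s,\pi(s))\ge576\alpha T$ for all $s$. Condition (1), with the constants used in [ZZC25], implies both. Set $N+1=m/(576S\alpha)$. If $N\ge192(H+1)$, Lemma B.4 gives $\mathcal C_N^\pi=\mathcal S$, and Theorem 3.4(2) gives error at most

$$\sqrt{192(H+1)/N}=O\big(\sqrt{S(H+1)\alpha/m}\big).$$

For smaller $N$, a bound of the latter form is trivial.

**Remark B.8.** Suppose that every deterministic policy has constant gain and bias span at most $H_{\rm unif}$, so that $H^\star\le H_{\rm unif}$. Take any deterministic fallback, $J=H_{\rm unif}+1$, and $N=192\max\{(H+1)/\varepsilon^2,\ 3SJ/\varepsilon\}$. Since $\mu^{\pi^\star} w^{\pi^\star}_N=(N+1)\mu^{\pi^\star}\beta_{\pi^\star}$, the covered set is nonempty once $m\ge576NS\alpha$.

The proof of Theorem 3.4(1) uses the fallback's hitting time only to conclude that $\rho^{\hat\pi}\ge\hat g$. Here that conclusion follows from Lemma B.3(2) with $(\rho,h)=(\rho^{\hat\pi},h^{\hat\pi})$. So it suffices to have

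$$m=\widetilde O\Big(\frac{S(H+1)}{\varepsilon^2}+\frac{S^2(H_{\rm unif}+1)}{\varepsilon}\Big).$$

## C Proof of Theorem 3.5

**Step 1: MDP construction.** Let $K=S-L\ge1$, $q=L/T\in(0,1]$ and $\mathcal A=\{1,\dots,A\}$. There are *core* states $c_1,\dots,c_K$ with reward $1$ and *lock* states $1,\dots,L$ with reward $0$. Let $\nu$ be the equal mixture of the point mass at $c_1$ and the uniform law on the core. Put $n_c=\lceil m\nu(c)\rceil$. Since $m\nu(c)\ge1$, we have $n_c\le2m\nu(c)$.

The MDPs are indexed by $\sigma\in\{1,2\}^K$ and $\theta\in\mathcal A^L$. Lock state $L+1$ means $c_1$.

| State | Action | Next state |
|---|---|---|
| core $c$ | $\sigma_c$ | drawn from $\nu$ |
| core $c$ | $3-\sigma_c$ | lock $1$ with probability $1/(2n_c)$, otherwise drawn from $\nu$ |
| core $c$ | $a\ge3$ | lock $1$ |
| lock $i$ | $\theta_i$ | lock $i+1$ with probability $q$, otherwise lock $i$ |
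| lock $i$ | $a\ne\theta_i$ | lock $1$ |

Each MDP is communicating. The policy that plays $(\sigma,\theta)$ has gain $1$ and stationary distribution $\nu$. It reaches $c_1$ in expected time at most $2$ from the core and at most $L/q=T$ from the lock. Its bias is $0$ on the core and $-(L+1-i)/q$ at lock state $i$. This vector satisfies (4), because rewards do not depend on the action and lock state $1$ has the smallest bias.

**Step 2: Dataset construction.** Let $n(c,1)=n(c,2)=n_c$ on the core, and let all other counts be zero. This gives stationary coverage of size $m$. Draw $(\sigma,\theta)$ uniformly. The law of the data does not involve $\theta$, so $\theta$ is independent of $(\sigma,\hat\pi)$.

**Step 3: The learned policy leaks.** For either value of $\sigma_c$, no sample at $c$ enters the lock with probability $(1-1/(2n_c))^{n_c}\ge1/2$. Given this event, the samples at $c$ are independent draws from $\nu$, so $\sigma_c$ is uniform and independent of the data. Hence $\mathbb E[1-\hat\pi(\sigma_c\mid c)]\ge1/4$.

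The sum $M=\sum_c(1-\hat\pi(\sigma_c\mid c))$ lies in $[0,K]$ and has mean at least $K/4$. Therefore $\mathbb P(M\ge K/8)\ge1/7$. Let $\ell_c$ be the probability that $\hat\pi$ moves from $c$ into the lock. On the event $M\ge K/8$,

$$\bar\ell:=\sum_c\nu(c)\ell_c\ \ge\ \sum_c\frac{\nu(c)\,(1-\hat\pi(\sigma_c\mid c))}{2n_c}\ \ge\ \frac K{32m}.$$

A step from the core that does not leak has law $\nu$. So a stay in the core has expected length at most $1+1/\bar\ell\le64m/K$.

**Step 4: The lock is hard to open.** Fix $\hat\pi$ and let $f(x)=qx/(1-x+qx)$. This function is convex on $[0,1]$, and $f(1/A)^L=1/\Lambda$. Starting from lock state $1$, the probability of reaching $c_1$ before playing a wrong action is

$$F(\theta)=\prod_{i=1}^Lf\big(\hat\pi(\theta_i\mid i)\big).$$

For a probability vector $x$ on $\mathcal A$, put $d_a=1-x_a+qx_a>0$. Summing over ordered pairs and using the AM–GM inequality,

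$$\sum_{a\ne b}\sqrt{f(x_a)f(x_b)}\ \le\ \frac q2\sum_{a\ne b}\Big(\frac{x_a}{d_b}+\frac{x_b}{d_a}\Big)=q\sum_b\frac{1-x_b}{d_b}=q\sum_b\big(1-f(x_b)\big).$$

By convexity, the right side is at most $qA(1-f(1/A))=A(A-1)f(1/A)$.

Draw $(\theta_i,\theta_i')$ uniformly among ordered pairs of distinct actions, independently over $i$. Both $\theta$ and $\theta'$ are uniform on $\mathcal A^L$, and the preceding bound gives

$$\mathbb E\min\{F(\theta),F(\theta')\}\le\mathbb E\sqrt{F(\theta)F(\theta')}\le1/\Lambda.$$

By Markov's inequality, the minimum is at most $2/\Lambda$ with probability at least $1/2$. By a union bound, $\mathbb P(F(\theta)\le2/\Lambda)\ge1/4$. Each attempt at the lock takes at least one step. So on this event, a stay in the lock has expected length at least $\Lambda/2$.

**Step 5: Bounding the gain.** Since $\theta$ is independent of $(\sigma,\hat\pi)$, the events of Steps 3 and 4 occur together with probability at least $1/28$. The same is then true for some fixed $(\sigma,\theta)$.

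On these events, lock state $1$ is reached almost surely from every state. If $F(\theta)=0$, the gain is zero. Otherwise the renewal-reward theorem gives, from every initial state,

$$1-\rho^{\hat\pi}\ \ge\ \frac{\Lambda/2}{\Lambda/2+64m/K}=\frac{K\Lambda}{K\Lambda+128m}.\qquad∎$$

## D Proof of Theorem 3.6

**Step 1: MDP construction.** The states are $s_1,s_2$. The rewards are $r(s_1,\cdot)=1$, $r(s_2,1)=1/2$, and $r(s_2,a)=0$ for $a\ge2$.

In $P_0$, actions $1$ and $2$ at $s_1$ move to $s_2$ with probability $1/(4m)$, the other actions at $s_1$ move there surely, and $s_2$ is absorbing. The optimal gain is $1/2$. Playing $3$ at $s_1$ and $1$ at $s_2$ is gain-optimal with hitting radius $1$. Playing $1$ at both states has hitting radius $4m$ and bias $(2m,0)$, which satisfies (4).

For $\theta=(\sigma,b)\in\{1,2\}\times\{2,\dots,A\}$, obtain $P_\theta$ from $P_0$ by two changes. Action $\sigma$ at $s_1$ becomes a self-loop, and action $b$ at $s_2$ moves surely to $s_1$. The policy $(\sigma,b)$ has gain $1$, hitting radius $1$ and bias $(0,-1)$, which satisfies (4).

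**Step 2: Dataset construction.** Let $n(s_1,1)=n(s_1,2)=m$ and $n(s_2,1)=m'$, with all other counts zero. This gives claims 1 and 2. In every instance, the dataset $\mathcal D_0$ consisting only of self-loops has probability at least $(1-1/(4m))^{2m}\ge1/2$.

**Step 3: No policy suits all instances.** Let $\hat\pi$ be the possibly random output on $\mathcal D_0$, and let $\hat\lambda=1-\hat\pi(1\mid s_2)$. Its error on $P_0$ is $\hat\lambda/2$. If $\mathbb P(\hat\lambda\ge\lambda)\ge1/2$, the first alternative holds.

Otherwise $\hat\lambda<\lambda$ with probability at least $1/2$. For any such $\hat\pi$, at least half of the choices of $\sigma$ have $\hat\pi(\sigma\mid s_1)\le1/2$, and at least half of the choices of $b$ have $\hat\pi(b\mid s_2)\le2\lambda/(A-1)$. For these $\theta$, the chain leaves $s_1$ with probability at least $1/(8m)$ and leaves $s_2$ with probability at most $2\lambda/(A-1)$. Each step at $s_2$ loses at least $1/2$, so the error is at least

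$$\frac12\cdot\frac{1/(8m)}{1/(8m)+2\lambda/(A-1)}=\Big(2+\frac{32m\lambda}{A-1}\Big)^{-1}.$$

Averaging over $\theta$, some $P_\theta$ has this error with probability at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. ∎
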